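# The Approximation Threshold for Sparse Neighborhoods under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested communities can be sought by repeatedly removing the sparsest part of a graph, that is, the vertex set whose incident pairs have the lowest average weight. Tatti and Gionis proved that finding this set is NP-hard. They remove a vertex of minimum degree instead, which for non-negative weights loses at most a factor of 2.

We determine how far this factor can be reduced. We define a constant $\alpha^*$ by a Gaussian optimization problem and prove that $1.256<\alpha^*<1.299$. For non-negative weights, every ratio above $\alpha^*$ is achievable in randomized polynomial time. Assuming the Small-Set Expansion Hypothesis, finding a solution within any ratio below $\alpha^*$ is NP-hard under Turing reductions.

## 1 Introduction

A community rarely has a sharp boundary, so it is often better described by a chain of sets that become sparser as they grow. Tatti and Gionis [15] discover such chains by ordering the vertices and then segmenting the order. Their analysis suggests building the order from the outside in, removing at each step the set whose incident pairs have the lowest density. They call this step SparseNbhd.

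They prove two facts about it: the step is NP-hard, and a single vertex of minimum degree is within a factor of 2 of the best set. The second fact is part of their evidence that minimum-degree peeling gives a good order. These results leave open every possibility between an approximation scheme and the optimality of the factor 2.

We show that, for non-negative weights and under the Small-Set Expansion Hypothesis, the best factor is a constant $\alpha^*$ between $1.256$ and $1.299$. The algorithm and the lower bound meet exactly at $\alpha^*$, although we have no closed form for it. The results concern the removal step, and we make no claim about the variance score of the resulting chain.

The main difficulty is that density depends nonlinearly on the size of the set. A rounding algorithm is hurt when this size fluctuates, while in our hard instances it does not fluctuate. We close this gap by charging the variance of the size to additional edges. The charge is affordable because of a Gaussian inequality whose constant, $1.3$, is just above $\alpha^*$.

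Section 2 fixes notation and Section 3 states the result. Section 4 contains the bounds on $\alpha^*$, the algorithms and the reduction. We discuss earlier work in Section 5 and open questions in Section 6.

## 2 Preliminaries

Let $G=(V,E,w)$ have $n\ge2$ vertices and non-negative rational weights. Non-edges have weight zero. For non-empty $T\subseteq V$, let $w(T,V)$ be the total weight of the pairs that meet $T$. The *density* of these pairs is
$$d(T,V)=\frac{w(T,V)}{\binom n2-\binom{n-|T|}2}.$$
We mostly use the rescaled quantity
$$r(T)=\frac{w(T,V)}{D(|T|/n)},\qquad\text{where } D(x)=2x-x^2 .$$
Here $D(|T|/n)$ is the fraction of ordered pairs in $V^2$ that meet $T$. A direct calculation gives
$$r(T)\le \tfrac{n^2}{2}\,d(T,V)\le\tfrac n{n-1}\,r(T).\tag{1}$$

Let $\Phi$ be the standard normal distribution function. For standard normal $X,Y$ with correlation $\rho\in[0,1]$, put
$$\Gamma_\rho(q,q')=\Pr[X\le\Phi^{-1}(q),\,Y\le\Phi^{-1}(q')],\qquad U_\rho(q,q')=q+q'-\Gamma_\rho(q,q').$$
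We use the following standard facts. Both functions are jointly continuous in $(\rho,q,q')$, and are non-decreasing and 1-Lipschitz in each of $q,q'$. The function $\Gamma_\rho$ is non-decreasing in $\rho$. For fixed $\rho<1$ we have $\Gamma_\rho(q,q)/q\to0$ as $q\to0$. Finally, the Hermite expansion gives Gebelein's inequality,
$$\Gamma_\rho(q,q')\le qq'+\rho\sqrt{q(1-q)\,q'(1-q')}.\tag{2}$$

We also need a discrete counterpart of $\Gamma_\rho$. Let $(x_l,y_l)$, $l=1,\dots,R$, be i.i.d. pairs of bits with correlation $\rho\in(0,1)$, with all four outcomes possible. We expand functions of $x$, or of $y$, in the orthonormal Fourier basis of their own product measure. The *influence* of $l$ on $h$ is $\sum_{L\ni l}\hat h(L)^2$.

**Theorem 1 (Mossel [7, Theorem 1.14]).** *For every such distribution of a pair and every $\xi>0$ there is $\zeta>0$, independent of $R$, with the following property. If $h,h':\{0,1\}^R\to[0,1]$ have all influences at most $\zeta$, then $\mathbb E[h(x)h'(y)]\le\Gamma_\rho(\mathbb Eh,\mathbb Eh')+\xi$.*

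Averaging $h$ over a resampling of each bit with probability $\gamma$ gives a function with the same mean and with influences
$$I_l(h)=\sum_{L\ni l}(1-\gamma)^{2|L|}\hat h(L)^2 .$$
These are convex in $h$, lie in $[0,1]$, and sum to at most $1/\gamma$. Since $\mathbb E[hh']=\sum_L\rho^{|L|}\hat h(L)\hat h'(L)$, smoothing both functions changes $\mathbb E[hh']$ by at most $\max_k2\gamma k\rho^k\le2\gamma/(1-\rho)$. Hence, if $2\gamma\le\xi(1-\rho)$ and all $I_l(h),I_l(h')$ are at most $\zeta$, then
$$\mathbb E[h(x)h'(y)]\le\Gamma_\rho(\mathbb Eh,\mathbb Eh')+2\xi.\tag{3}$$

To state our complexity assumption, view a regular graph as a symmetric stochastic matrix $P$ on a set $\Omega$. Inner products on $\Omega$ use the uniform probability measure.

**Small-Set Expansion Hypothesis (SSEH) [10].** *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.*

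- *Yes: some set $Z$ of size $\delta|\Omega|$ has $\langle1_Z,P1_Z\rangle\ge(1-\eta)\delta$.*
- *No: every set $Z$ of size $\delta|\Omega|$ has $\langle1_Z,P1_Z\rangle\le\eta\delta$.*

## 3 Sparse Neighborhoods

The source vertices of a community sequence must never be removed, so we include them in the problem. The version stated in [15] is the case $S=\emptyset$.

**Problem 1 (SparseNbhd).** Given $G$ and $S\subsetneq V$, find a non-empty $T\subseteq V\setminus S$ minimizing $d(T,V)$.

The factor 2 for peeling is tight, even if we may choose the best moment to stop. Take a unit-weight clique on $n-2$ vertices and a separate edge of weight $n-2$. Peeling removes the clique first, and at every stage the removed set has density at least $1-4/n$. The two ends of the separate edge have density $(n-2)/(2n-3)<1/2$.

To describe what better algorithms can do, we summarize a graph by a finite object.

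**Definition 1.** A *template* has finitely many *types* $i$, each with a mass $\mu_i>0$ and a rate $p_i>0$, where $\sum_i\mu_i=1$. It also has a finite non-empty list of *links* $e=(i,j)$, with loops and repetitions allowed. A link has a weight $\omega_e>0$ and a correlation $\rho_e\ge0$, subject to
$$o_e:=\rho_e\sqrt{p_ip_j}\le\min(p_i,p_j).$$
A *profile* $q$ assigns a number $q_i\in[0,1]$ to each type. Write $\bar p=\sum_i\mu_ip_i$ and $\bar q=\sum_i\mu_iq_i$. The *planted value* and the *Gaussian value* of the template are
$$c=\frac{\sum_e\omega_e(p_i+p_j-o_e)}{2\bar p},\qquad s=\inf_{q\ne0}\frac{\sum_e\omega_eU_{\rho_e}(q_i,q_j)}{D(\bar q)}.$$
We define $\alpha^*$ as the supremum of $s/c$ over all templates.

Informally, $c$ is the value of a small hidden set that contains vertices of type $i$ at rate $p_i$, and both ends of $e$ at rate $o_e$. The value $s$ is what can be obtained by thresholding Gaussians.

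The inequality $s\le\alpha^*c$ remains true if the masses sum to some $\nu<1$. To see this, divide them by $\nu$ and use $D(\nu x)\ge\nu D(x)$.

Our main result is the following.

**Theorem 2.** *Consider SparseNbhd with non-negative weights.*

1. *We have*
$$1.256<\alpha^*\le\alpha_1:=\frac{4\pi+4\arctan(2/\pi)}{3\pi+2}<1.2985 .$$
2. *For every fixed $\alpha>\alpha^*$, a randomized polynomial-time algorithm finds an $\alpha$-approximate solution with high probability.*
3. *Assume SSEH. For every fixed $1\le\alpha<\alpha^*$, finding an $\alpha$-approximate solution is NP-hard under polynomial-time Turing reductions, even when $S=\emptyset$.*

## 4 Approximating Sparse Neighborhoods

We prove the three parts in order. The numerical bounds come first because the optimal algorithm depends on them.

### 4.1 Bounds on the Threshold

The upper bound comes from one family of profiles. Write $x_+=\max(x,0)$, and for $t>0$ let $q_t(p)=\Pr[2pX_+^2>t]$, where $X$ is standard normal. Put
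$$K=1+\tfrac1\pi\arctan\tfrac2\pi<1.181,\qquad\chi=\tfrac12-\tfrac1\pi,$$
so that $\alpha_1=2K/(2-\chi)$.

**Lemma 1.** *We have $\int_0^\infty q_t(p)\,dt=p$ and $\int_0^\infty q_t(p)^2dt=\chi p$. If $p,p'>0$ and $0\le\rho\sqrt{pp'}\le\min(p,p')$, then*
$$\int_0^\infty U_\rho(q_t(p),q_t(p'))\,dt\le K\big(p+p'-\rho\sqrt{pp'}\big).$$

*Proof.* The first identity is $2\mathbb EX_+^2=1$. Take plane vectors $z,z'$ with squared norms $p,p'$ and inner product $\rho\sqrt{pp'}$. For a standard Gaussian vector $g$, the last integral equals
$$M=2\,\mathbb E\max(0,\langle g,z\rangle,\langle g,z'\rangle)^2 .$$
The case $z=z'$ is trivial. Otherwise the hypothesis implies that $0,z,z'$ form a triangle with no obtuse angle. After an orthogonal map and a scaling, $z=(x,1)$ and $z'=(-y,1)$ with $x,y\ge0$. The vector $z$ has the larger projection exactly when $g_1\ge0$. Thus $M=m(x)+m(y)$, where integration in polar coordinates gives
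$$m(x)=2\,\mathbb E\big[(xg_1+g_2)_+^2\,1_{g_1\ge0}\big]=(1+x^2)\Big(\frac12+\frac{\arctan x}\pi\Big)+\frac x\pi .$$
The case $x=y=1$ corresponds to $p=p'$ and $\rho=0$. It gives $\int(2q_t-q_t^2)\,dt=(\frac32+\frac1\pi)p$, which is the second identity.

It remains to show that
$$\Delta(x,y)=K(1+x^2+y^2+xy)-m(x)-m(y)$$
is non-negative. Since $m(x)\le1+x^2$ and $K>1$, the function $\Delta$ attains its minimum on the quadrant. We have
$$m'(x)\ge\tfrac2\pi,\qquad m''(x)=1+\tfrac2\pi j(x),\qquad\text{where } j(x)=\arctan x+\frac x{1+x^2}.$$
The function $j$ is increasing and concave on $[0,\infty)$ with $j(0)=0$, so it is subadditive.

Suppose the minimum is interior. The second derivative in direction $(1,-1)$ is then non-negative, which gives
$$j(x+y)\le j(x)+j(y)\le\arctan\tfrac2\pi<0.57<j(\tfrac13).$$
Hence $x+y<1/3$. But then $\Delta_x+\Delta_y\le3K(x+y)-4/\pi<0$, a contradiction.

By symmetry we may therefore take $y=0$. The derivative of $(m(x)+\frac12)/(1+x^2)$ is $(2/\pi-x)/(1+x^2)^2$, and its value at $x=2/\pi$ is $K$. Thus $\Delta(x,0)\ge0$. ∎

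The next lemma supplies both the lower bound and the inequality that will pay for variance.

**Lemma 2.** *Let $\rho_0=91/109$ and $F(q)=U_{\rho_0}(q,q)$. For all $q\in[0,1]$,*
$$F(q)\ge0.732\,D(q)\qquad\text{and}\qquad F(q)\ge1.526\,q(1-q)\ge1.3\,(2-\rho_0)\,q(1-q).$$

*Proof.* Write $q=1-\Phi(t)$ and note that $\sqrt{(1-\rho_0)/(1+\rho_0)}=0.3$. Conditioning on one of the two Gaussians gives $F'(q)=2\Phi(0.3t)$. Owen's formula [8], which can be checked by differentiation, gives
$$F(q)=q+\frac1\pi\int_0^{0.3}\frac{e^{-t^2(1+x^2)/2}}{1+x^2}dx\ \ge\ q+\frac{e^{-t^2/2}}\pi\Big(0.3-0.009\big(1+\tfrac{t^2}2\big)\Big).$$
For the inequality we used $e^{-t^2x^2/2}/(1+x^2)\ge1-(1+t^2/2)x^2$.

Both claims have the form $H(q)=F(q)-Aq+Bq^2\ge0$, with $H(0)=0$ and $H(1)>0$. Since $H''(q)=2B-0.6e^{0.455t^2}$, the function $H$ is convex on a middle interval and concave on the two outer ones. It therefore suffices to find a point of the middle interval whose tangent is non-negative on $[0,1]$. We use the following points, at both of which $H''>0$.

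| $A$ | $B$ | $t$ | $q$ | $\Phi(0.3t)$ | $F(q)\ge$ | $Aq-Bq^2\le$ | $H'(q)\in$ |
|---|---|---|---|---|---|---|---|
| 1.464 | 0.732 | 1.03 | 0.151505 | 0.621339 | 0.205106 | 0.205003 | $(0,\,0.0005)$ |
| 1.526 | 1.526 | 1.70 | 0.044565 | 0.694974 | 0.065425 | 0.064978 | $(-0.0001,\,0)$ |

On $[0,1]$, the first tangent is at least $0.0001-0.0005\cdot0.152>0$, and the second is at least $0.0004-0.0001>0$. ∎

*Proof (Theorem 2, part 1).* A template with one type and one unit-weight loop of correlation $\rho_0$ has $c=127/218$. By Lemma 2 it has $s\ge0.732$, so $s/c>1.256$.

For an arbitrary template, take $q_i=q_t(p_i)$ and integrate the inequality $sD(\bar q)\le\sum_e\omega_eU_{\rho_e}(q_i,q_j)$ over $t$. Since $\bar q^2\le\sum_i\mu_iq_i^2$, Lemma 1 gives $s(2-\chi)\bar p\le2K\bar pc$. ∎

### 4.2 Algorithms for Finding Sparse Neighborhoods

Assign a vector $z_v$ to each vertex, and write $p_v=\|z_v\|^2$ and $\ell(u,v)=p_u+p_v-\langle z_u,z_v\rangle$. Consider the semidefinite program
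$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{uv\in E}w(uv)\,\ell(u,v)\\ \text{subject to}\quad&\textstyle n^{-2}\sum_{(u,v)\in V^2}\ell(u,v)=1,\\&0\le\langle z_u,z_v\rangle\le p_u\quad(u,v\in V),\qquad z_v=0\quad(v\in S).\end{aligned}\tag{4}$$
A scaled indicator of $T$ is feasible and has value $r(T)$, so (4) is a relaxation. Feasible solutions satisfy $\ell(u,v)\ge\max(p_u,p_v)$, and hence $p_v\le n$.

A vertex of weighted degree zero outside $S$ is an optimal answer. We assume there is none, so the value of (4) is positive. As usual, we suppress the arbitrarily small errors from solving (4) and sampling Gaussians in finite precision.

The following lemma turns a ratio of expectations into a good sample.

**Lemma 3.** *If $A\ge0$, $0\le B\le1$ and $\mathbb EA\le\lambda\mathbb EB$ with $\lambda>0$, then $\Pr[A<(1+\varepsilon)\lambda B]\ge\varepsilon\,\mathbb EB/(1+\varepsilon)$.*

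*Proof.* The variable $(1+\varepsilon)\lambda B-A$ is at most $(1+\varepsilon)\lambda$ and has mean at least $\varepsilon\lambda\mathbb EB$. ∎

A simple rounding already comes within four percent of the threshold.

**Proposition 1.** *Let $z$ be feasible for (4) with value $\sigma$, and let $0<\varepsilon\le1$. Sort $V\setminus S$ by decreasing projection on a uniformly random direction. With probability $\Omega(\varepsilon/n^2)$, some prefix $T$ has $r(T)\le(1+\varepsilon)\alpha_1\sigma$.*

*Proof.* Let $g\in\mathbb R^n$ be standard Gaussian and $T_t=\{v:2\langle g,z_v\rangle_+^2>t\}$. Each $T_t$ is a prefix. Put $A=\int_0^\infty w(T_t,V)\,dt$ and $B=\int_0^\infty D(|T_t|/n)\,dt$. Lemma 1 gives $\mathbb EA\le K\sigma$, pairs with a zero vector being trivial.

By (2), Cauchy–Schwarz and the identities of Lemma 1,
$$\int_0^\infty\Gamma_\rho(q_t(p),q_t(p'))\,dt\le\tfrac\chi2(p+p')+(1-\chi)\rho\sqrt{pp'}.$$
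So the pair $(u,v)$ contributes at least $(1-\chi/2)\ell(u,v)/n^2$ to $\mathbb EB$. Hence $\mathbb EB\ge1-\chi/2$ and $\mathbb EA\le\alpha_1\sigma\,\mathbb EB$.

Replacing $g$ by $g/(\sqrt{2n}\,\|g\|)$ divides both expectations by $2n^2$ and makes $B\le1$. Lemma 3 now applies. Whenever $A<(1+\varepsilon)\alpha_1\sigma B$, some non-empty $T_t$ satisfies the claim. ∎

To reach $\alpha^*$, we let the thresholds depend on the instance. Fix $0<\varepsilon<0.001$. We first simplify an optimal solution of (4) in three steps.

1. Replace by zero every vector with $p_v<\varepsilon$. This lowers each $\ell(u,v)$ by an amount between $0$ and $2\varepsilon$.
2. Multiply each remaining vector by $\sqrt{1-\varepsilon}$. Add to it a private orthogonal component that brings its squared norm to the old $p_v$ rounded up to a power of $1+\varepsilon$. This multiplies each $\ell(u,v)$ by a factor in $[1,1+3\varepsilon]$.
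3. Rescale to restore the equality constraint.

The result is feasible, and its value $\sigma$ is at most $(1+O(\varepsilon))\min_Tr(T)$. Let $W$ be the set of vertices with non-zero vectors. For distinct $u,v\in W$, the cosine $\rho_{uv}$ between their vectors is at most $1-\varepsilon$. Grouping $W$ by norm gives $O(\varepsilon^{-1}\log(n/\varepsilon))$ types.

For a profile $q$ on these types, write $q_v$ for its value at the type of $v$, and define the random set
$$T(q)=\{v\in W:\langle g,z_v\rangle\le\|z_v\|\,\Phi^{-1}(q_v)\}.$$
Choose $\theta\in(0,\varepsilon)$, depending only on $\varepsilon$, such that $\Gamma_{1-\varepsilon}(x,x)\le\varepsilon x$ for all $x\le\theta/\varepsilon$.

> **Algorithm 1.**
> 1. Solve (4) and simplify the solution as above.
> 2. For every non-zero profile $q$ whose entries are multiples of $\theta$, draw $\lceil n^2/(\varepsilon\theta)\rceil$ independent samples of $T(q)$.
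> 3. Among the non-empty samples and the singletons of $W$, return the set with the smallest $r$.

There are $n^{O_\varepsilon(1)}$ such profiles, so the running time is polynomial.

*Proof (Theorem 2, part 2).* Let $N(q)=\mathbb E\,w(T(q),V)$ and $B(q)=\mathbb E\,D(|T(q)|/n)$. We first find a good profile and then move it to the grid.

*A good profile.* Give each type its fraction of $V$ as mass and its squared norm as rate. For $u\in W$ put $k_u=n^{-2}\sum_v\langle z_u,z_v\rangle$. The equality constraint in (4) says that $\sum_uk_u=2\bar p-1$. By (2) and the AM–GM inequality,
$$\begin{aligned}D(\bar q)-B(q)=\operatorname{Var}\frac{|T(q)|}n&\le\frac1{n^2}\sum_{u,v\in W}\langle z_u,z_v\rangle\sqrt{\frac{q_u(1-q_u)}{p_u}\cdot\frac{q_v(1-q_v)}{p_v}}\\&\le\sum_{u\in W}\frac{k_u}{p_u}\,q_u(1-q_u).\end{aligned}\tag{5}$$
Form a template, with total mass at most 1, from three kinds of links.

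- An edge $uv$ inside $W$ gives a link between the types of $u$ and $v$, of weight $w(uv)$ and correlation $\rho_{uv}$.
- An edge $uv$ with $u\in W$ and $v\notin W$ gives a loop at the type of $u$, of weight $w(uv)$ and correlation 1.
- A vertex $u\in W$ gives a loop at its type, of weight $\sigma k_u/((2-\rho_0)p_u)$ and correlation $\rho_0$.

In the numerator of the planted value, the first two kinds contribute $\sigma$ and the third contributes $\sigma(2\bar p-1)$. Hence $c=\sigma$.

In the numerator of the Gaussian value, the first two kinds contribute $N(q)$. By Lemma 2 and (5), the third contributes at least $1.3\,\sigma(D(\bar q)-B(q))$. Since $s\le\alpha^*\sigma$, some $q\ne0$ satisfies
$$N(q)+1.3\,\sigma\big(D(\bar q)-B(q)\big)\le(\alpha^*+\varepsilon)\,\sigma D(\bar q).$$
Part 1 gives $\alpha^*+\varepsilon<1.3$, and therefore
$$N(q)\le(\alpha^*+\varepsilon)\,\sigma B(q).\tag{6}$$

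*Moving to the grid.* Round $q$ down to multiples of $\theta$ to obtain $q^\circ$, and put $\Delta_v=q_v-q_v^\circ$. We claim that for $\rho\le1-\varepsilon$,
$$U_\rho(q^\circ_u,q^\circ_v)+\Delta_u+\Delta_v\le(1+2\varepsilon)\,U_\rho(q_u,q_v).$$
Let $x=\max(q_u,q_v)$, so that $x\le U_\rho(q_u,q_v)$. If $x\ge\theta/\varepsilon$, the claim follows from $\Delta_u+\Delta_v\le2\varepsilon x$. Otherwise the left side is at most $q_u+q_v$, which is at most $U_\rho(q_u,q_v)+\varepsilon x$ by the choice of $\theta$.

For an edge leaving $W$ at $u$ we simply have $q_u^\circ+\Delta_u=q_u$. Summing over the edges gives
$$N(q^\circ)+\sum_{v\in W}\Delta_v\,w(\{v\},V)\le(1+2\varepsilon)N(q).$$
Since $D$ is subadditive, we also have
$$B(q)\le B(q^\circ)+\sum_{v\in W}\Delta_v\,D(1/n).$$
Put $\lambda=(1+2\varepsilon)(\alpha^*+\varepsilon)\sigma$. By these two inequalities and (6), either a singleton of $W$ has $r\le\lambda$, or $q^\circ\ne0$ and $N(q^\circ)\le\lambda B(q^\circ)$.

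In the second case $B(q^\circ)\ge\theta/n$. By Lemma 3, some sample has $r<(1+\varepsilon)\lambda$ with probability $1-e^{-\Omega(n)}$. We solve instances with $n<1/\varepsilon$ exhaustively. For the others, (1) gives the ratio $\alpha^*+O(\varepsilon)$. ∎

### 4.3 Hardness of Finding Sparse Neighborhoods

We now turn a template into a reduction. Following Raghavendra, Steurer and Tulsiani [12, Section 4.3], we use a bit string to select part of a tuple of vertices. Here the selection rate depends on the type.

Fix $\alpha<\alpha^*$ and a template with $s>\alpha c$. By scaling we may assume $\sum_e\omega_e=1$ and $p_i\le1$. We may also assume that $\mu_i,p_i,\omega_e,o_e$ are rational and that $0<o_e<\min(p_i,p_j)$. Indeed, $c$ is continuous, and $s$ is stable under the perturbations needed:

- It does not depend on the rates, and lowering a correlation cannot lower it.
- By (2), raising a correlation from $0$ to $t$ multiplies the corresponding term by at least $1-t$.
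- Small relative changes in masses and weights cause a small relative change in it.

Choose a rational $\varepsilon\in(0,1/4)$ so small that
$$c'=\frac{1+4\varepsilon}{(1-\varepsilon)^3}\,c\quad\text{and}\quad\lambda=\frac{\alpha c'}{1-\varepsilon}\qquad\text{satisfy}\qquad\lambda<(1-\varepsilon)^2s.\tag{7}$$
Put $\tau=\varepsilon^2\bar p/4$ and $\xi=\varepsilon\tau s/6$. Lemma 5 below will provide rational constants $\beta,\eta\in(0,\varepsilon]$. Let $\delta$ be given by SSEH for this $\eta$, and put $R=\lceil\varepsilon/(\beta\delta)\rceil$. Then
$$\kappa:=R\beta\delta\in[\varepsilon,2\varepsilon],\qquad1\le R\delta\le2\varepsilon/\beta .$$

**The construction.** Let $(\Omega,P)$ be an instance of small-set expansion. We may assume $\delta|\Omega|\ge2$. Let $Q$ be the walk that follows $P$ with probability $1-\varepsilon$ and otherwise jumps to a uniform element. For $b\in\Omega^R$ and $x\in\{0,1\}^R$, let $b|x$ be the multiset $\{b_l:x_l=1\}$.

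A *point* is a type together with a multiset of at most $R$ elements of $\Omega$. Its *mass* is the probability of obtaining it as $(i,b|x)$, where $i\sim\mu$, the tuple $b$ is uniform, and $x$ has independent bits of mean $\beta p_i$.

The graph $G$ contains $n\cdot\text{mass}$ copies of each point. We choose $n\ge2/\tau$ so that all these numbers are integers of size at least $1/\xi$. As $R$ is constant, $n$ can be polynomial in $|\Omega|$. The weight of a pair of distinct vertices is the probability that the following experiment produces it.

1. Draw a link $e=(i,j)$ according to $\omega$, and draw $a\in\Omega^R$ uniformly.
2. Obtain $b$ and $b'$ independently from $a$ by applying $Q$ to each coordinate.
3. Draw i.i.d. pairs of bits $(x_l,y_l)$ with means $\beta p_i,\beta p_j$ and with $\mathbb E[x_ly_l]=\beta o_e$.
4. Output independent uniform copies of $(i,b|x)$ and $(j,b'|y)$.

**Lemma 4.** *In the Yes case, every set $S$ of at most $2\tau n$ vertices is disjoint from some $T$ with $r(T)\le c'$.*

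*Proof.* Let $T^*$ consist of all vertices whose multiset meets the non-expanding set $Z$. Then $|T^*|/n=\sum_i\mu_i(1-(1-\beta\delta p_i)^R)$, so
$$(1-\varepsilon)\kappa\bar p\le|T^*|/n\le2\varepsilon .$$
By Cauchy–Schwarz,
$$\Pr[b_l,b'_l\in Z]=\|Q1_Z\|^2\ge\langle1_Z,Q1_Z\rangle^2/\delta\ge(1-4\varepsilon)\delta .$$
A union bound over the coordinates now gives
$$w(T^*,V)\le\kappa\sum_e\omega_e\big(p_i+p_j-(1-4\varepsilon)o_e\big)\le(1+4\varepsilon)\,2\kappa\bar pc .$$
Take $T=T^*\setminus S$. Since $2\tau n\le\varepsilon|T^*|$, we have $D(|T|/n)\ge2(1-\varepsilon)|T|/n\ge2(1-\varepsilon)^3\kappa\bar p$. Also $w(T,V)\le w(T^*,V)$. ∎

**Lemma 5.** *The constants $\beta,\eta$ can be chosen, depending only on the template and $\varepsilon$, so that in the No case every $T$ with $|T|\ge\tau n$ has $r(T)\ge(1-\varepsilon)s$.*

*Proof.* As $\beta\to0$, the correlation of $x_l$ and $y_l$ tends to $\rho_e\in(0,1)$, and all four outcomes have positive probability. Choose $\beta\le\min(\varepsilon,\xi^2/4)$ so that, for every link, this correlation lies in $(0,1)$ and using it in place of $\rho_e$ changes $\Gamma$ by at most $\xi$. Then fix $\gamma$ and $\zeta$ so that (3) applies to every link.

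Given $T$, let $f_i(A)$ be the fraction of copies of $(i,A)$ that lie in $T$. Define
$$h_i^a(x)=\mathbb E_b[f_i(b|x)\mid a],\qquad q_i^a=\mathbb E_xh_i^a(x),\qquad q_i=\mathbb E_aq_i^a .$$
Then $|T|/n=\bar q$. The experiment outputs the same vertex twice with probability at most $\xi$, so
$$w(T,V)\ge\sum_e\omega_e\Big(q_i+q_j-\mathbb E_a\mathbb E_{x,y}[h_i^a(x)h_j^a(y)]\Big)-\xi.\tag{8}$$
We show that, for most $a$, the functions $h_i^a$ have nearly the right means and small influences.

*Step 1: the means.* For fixed $x$, the function $a\mapsto h_i^a(x)$ depends only on the coordinates selected by $x$. Its Efron–Stein component $H_{x,L}$ on a non-empty set $L$ therefore vanishes unless $x$ selects all of $L$. That event has probability at most $\beta$. By Cauchy–Schwarz,
$$\operatorname{Var}_aq_i^a=\sum_{L\ne\emptyset}\|\mathbb E_xH_{x,L}\|^2\le\beta\,\mathbb E_x\sum_L\|H_{x,L}\|^2\le\beta .$$
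Thus $\mathbb E_a|q_i^a-q_i|\le\xi/2$.

*Step 2: expansion.* For every integer $M\ge1$ and every $\varphi:\Omega\to[0,1]$ of mean at most $M\delta$, we claim that
$$\|Q\varphi\|^2\le9M^2\eta\delta.\tag{9}$$
A set of measure at most $M\delta$ splits into at most $3M$ pieces of size at most $\lfloor\delta|\Omega|/2\rfloor$. Any two such pieces lie in a common set of measure $\delta$. Hence $\langle1_A,P1_{A'}\rangle\le9M^2\eta\delta$ for all sets $A,A'$ of measure at most $M\delta$.

Both $\varphi$ and $P\varphi$ are convex combinations of indicators of such sets. The claim follows from $\|Q\varphi\|^2\le\|P\varphi\|^2=\langle\varphi,P(P\varphi)\rangle$.

*Step 3: the influences.* Fix a type $i$, and let $\psi_l(b)=I_l(x\mapsto f_i(b|x))$. Since $f_i$ sees only a multiset, permuting the coordinates of $b$ permutes the $\psi_l$ in the same way. In particular $\mathbb E\psi_l\le1/(\gamma R)$. Put
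$$\varphi_{l,a}(u)=\mathbb E[\psi_l(b)\mid a,\ b_l=u],\qquad m_l(a)=\mathbb E_{u\in\Omega}\,\varphi_{l,a}(u).$$
Neither quantity depends on $a_l$, and $\mathbb E_am_l\le1/(\gamma R)$. By convexity,
$$I_l(h_i^a)\le(Q\varphi_{l,a})(a_l).\tag{10}$$

We next bound all the $m_l$ simultaneously. Fix $a$, and let $J$ be the random set of coordinates at which $Q$ makes a uniform jump when generating $b$. By symmetry, $Y_J=\mathbb E[\psi_l(b)\mid a,J]$ is the same number in $[0,1]$ for all $l\in J$. Set $Y_\emptyset=0$. Then
$$m_l=\varepsilon^{-1}\mathbb E_J[Y_J1_{l\in J}],\qquad\sum_km_k=\varepsilon^{-1}\mathbb E_J\big[|J|\,Y_J\big].$$
Chebyshev's inequality gives $\Pr[|J|<\varepsilon R/2]\le4/(\varepsilon R)$. Consequently,
$$\max_lm_l\le\varepsilon^{-1}\mathbb E_JY_J\le\frac2{\varepsilon R}\sum_km_k+\frac4{\varepsilon^2R}.$$
Since $1/R\le\delta$, we obtain $\mathbb E_a\max_lm_l\le C\delta$, where $C=2/(\varepsilon\gamma)+4/\varepsilon^2$.

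By Markov's inequality, some $m_l$ exceeds $M\delta$ with probability at most $C/M$. Now fix $l$ and all coordinates of $a$ except $a_l$. If $m_l\le M\delta$, then (9) and (10) show that $I_l(h_i^a)>\zeta$ with probability at most $9M^2\eta\delta/\zeta^2$. Summing over $l$ and using $R\delta\le2\varepsilon/\beta$ gives
$$\Pr_a\big[\max_lI_l(h_i^a)>\zeta\big]\le\frac CM+\frac{18M^2\eta\,\varepsilon}{\beta\zeta^2}.$$
Choose $M$ large and then $\eta\le\varepsilon$ small, so that these probabilities, summed over all types, are at most $\xi$. None of these choices depends on $\delta$.

*Step 4: conclusion.* Apply (3) to every $a$ for which all these influences are at most $\zeta$. The remaining $a$, the change of correlation and the change of means each cost at most $\xi$. Hence
$$\mathbb E_a\mathbb E_{x,y}[h_i^a(x)h_j^a(y)]\le\Gamma_{\rho_e}(q_i,q_j)+5\xi .$$
By (8) and the definition of $s$, we get $w(T,V)\ge sD(\bar q)-6\xi$. If $\bar q\ge\tau$, then $6\xi=\varepsilon\tau s\le\varepsilon sD(\bar q)$. ∎

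Lemma 5 says nothing about very small sets, and an algorithm might return one. We deal with this by calling the algorithm repeatedly and collecting its answers.

*Proof (Theorem 2, part 3).* Suppose we have an $\alpha$-approximation algorithm for instances without source vertices. Construct $G$, let $S$ consist of any two vertices, and repeat the following steps.

1. Starting from $G$, add a weight larger than $\lambda$ to every pair inside $S$. Run the algorithm on this graph.
2. If its answer $T$ has $r(T)>\lambda$ in the modified graph, output No.
3. Otherwise add $T$ to $S$. If the answers so far contain at least $\tau n$ vertices in total, output Yes.

A set that meets $S$ has $r>\lambda$ in the modified graph, while a set disjoint from $S$ keeps its value. The accepted answers are therefore pairwise disjoint and have $r\le\lambda$ in $G$. In particular, there are at most $n$ rounds.

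In the Yes case, $|S|\le\tau n+2\le2\tau n$ at every call. By Lemma 4 and (1), the answer has $r\le\alpha c'n/(n-1)\le\lambda$. So we output Yes.

Suppose that we output Yes in the No case. By Lemma 5 and (7), each accepted answer has fewer than $\tau n$ vertices. Their union $T$ thus has between $\tau n$ and $2\tau n$ vertices. Subadditivity of $w(\cdot,V)$ gives $w(T,V)\le2\lambda|T|/n$, so
$$r(T)\le\frac\lambda{1-\tau}<(1-\varepsilon)s .$$
This contradicts Lemma 5. ∎

Under SSEH, the same reduction shows that a randomized polynomial-time algorithm with ratio below $\alpha^*$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Related Work

**Sparse neighborhoods.** The closest results are Propositions 3 and 5 of Tatti and Gionis [15], which give NP-hardness and the factor 2. The latter is printed as $2f\le d(X,W)$, but its proof establishes $f\le2d(X,W)$, which is the form meant here. Their peeling rule is the one Charikar [3] analyzed for densest subgraphs. We know of no better earlier ratio, and no earlier constant-factor lower bound, for this problem.

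**Other normalizations.** Minimizing $w(T,V)/|T|$ is a polynomial problem, solved by the outer layer of the density-friendly decomposition [14]. If instead the set must reach a prescribed size, Gandhi and Kortsarz [4] show that the factor 2 is optimal under a small-set expansion assumption. Under SSEH, dividing by the number of incident pairs gives a problem strictly between these two.

**Semidefinite rounding.** Vector-dependent Gaussian thresholds were used by Lewin, Livnat and Zwick [6], and Gaussian rounding for small sets by Raghavendra, Steurer and Tetali [11]. The idea of describing rounding and hardness by one optimization problem is due to Austrin [1] and Raghavendra [9]. Our templates resemble Austrin's distributions of configurations. For size constraints, Raghavendra and Tan [13] reduce variance by conditioning in a semidefinite hierarchy; see also [2]. We use the basic relaxation and pay for variance with the loops of correlation $\rho_0$.

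**Small-set expansion.** The tuple construction is due to Raghavendra and Steurer [10]. The selection of coordinates, the added uniform noise, and the plan of controlling means and influences come from [12]. Theorem 3.5 of that paper loses a factor of two in the noise parameter, so it does not give an exact threshold here. Ghoshal and Lee [5] convert integrality gaps into SSEH-hardness for general Boolean maximization problems with a size constraint, also with a multiplicative loss. Our reduction is specific to templates and loses an arbitrarily small factor.

## 6 Concluding Remarks

For non-negative weights, the factor 2 in the removal step of Tatti and Gionis can be lowered to any constant above $\alpha^*$, where $1.256<\alpha^*<1.299$. Iterating Algorithm 1 gives a removal sequence in which every block is that close to the sparsest available set. Under SSEH, a constant below $\alpha^*$ is NP-hard to attain even for the first block.

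The value of $\alpha^*$ remains to be computed. Our lower bound uses a single type, and any template with a larger ratio would immediately strengthen it. It is also open whether the same threshold holds for merely estimating the optimum, since our reduction uses the sets that the algorithm returns.
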